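\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{SplitGP Without Global Bounds:\\ Convergence and Exact Learning-Rate Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
SplitGP trains personalized client-side models together with one shared server-side model. Its convergence theorem, due to Han et al., requires uniform bounds on the curvature, the stochastic gradients and their variance. All three bounds can fail for a network with one neuron on each side of the split. In this paper, we prove that the unmodified algorithm converges with high probability without any of them. Curvature, noise and client heterogeneity need only be locally bounded, and the iterates may be unbounded. We then determine which learning rates work. If curvature and noise grow like $e^{br^2}$ and $e^{cr^2}$ at distance $r$ from the initial model, the original schedule $\hat\eta/(a+t)$ has the exact critical coefficient $1/(\beta\Delta)$. Here $\Delta$ is the initial loss gap, $\beta=b+2c$ without personalization, and $\beta=\max\{b+2c,2b\}$ with it. Thus, under bounded noise, any amount of personalization halves the critical coefficient. For polynomial growth we find the critical decay exponent. As an application, SplitGP reaches an $\epsilon$-stationary point of a smooth feedforward network of depth $J$ in $O(\epsilon^{-4J})$ rounds, and in $O(\epsilon^{-3J})$ rounds when each round is a local epoch.
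\end{abstract}

\section{Introduction}

An edge device needs a model that is accurate on its own data, remains useful on the data of others, and fits in a small memory. Han, Kim, Choi, Brinton and Moon \cite{han} proposed SplitGP for this purpose. The server-side layers are averaged in each round, while each client keeps a fraction $\lambda$ of its own layers. Their main theorem \cite[Theorem 1]{han} states that, with learning rates $\eta_t=\hat\eta/(a+t)$, a weighted average of the expected squared gradients of the global loss at the client models tends to zero. Two issues limit this guarantee.

\textbf{Issue 1: Global bounds vs.\ split models.} The theorem assumes global smoothness, bounded stochastic gradients and bounded variance. Composing two trainable components destroys these properties. Consider the split model $x\mapsto\theta\tanh(\phi x)$ with the logistic loss, and two inputs $x=\pm1$ with the same label. The training loss is
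\[
F(\phi,\theta)=\tfrac12\ln(1+e^{-\theta\tanh\phi})+\tfrac12\ln(1+e^{\theta\tanh\phi}).
\]
On the line $\phi=0$, the sample gradients are $(\mp\theta/2,0)$ and $\partial_\phi^2F=\theta^2/4$, so all three assumptions fail. Every point of this line is a global minimizer. Hence the example also violates every relaxed condition that bounds curvature or variance in terms of the loss and its gradient norm.

\textbf{Issue 2: The cost of personalization.} Under global bounds, $\lambda$ changes the constants of the guarantee, and every coefficient $\hat\eta$ works once $a$ is large. Without these bounds, personalized clients evaluate gradients at different points of an increasingly curved loss. It is then unclear whether a schedule that works for a single global model still works with personalization.

These issues lead to the question studied here: \textit{How fast may curvature and noise grow before SplitGP stops converging, and does personalization move this boundary?}

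\textbf{Overview of approach.} Traveling far costs loss. A gradient flow with initial loss gap $\Delta$ moves at most $\sqrt{\Delta\Gamma}$ in time $\Gamma$. We show that all models of SplitGP obey the same bound up to a factor arbitrarily close to one, with $\Gamma$ equal to the sum of the learning rates so far. Only the constants on this expanding ball then matter. Conversely, we construct losses that lead the models to the edge of the ball, where either the noise or the disagreement between clients prevents convergence forever. The two arguments meet at the same radius, which gives exact thresholds.

\textbf{Summary of contributions.} We leave the algorithm unchanged, with no clipping, projection or gradient tracking.
\begin{itemize}
\item We remove all three assumptions of \cite[Theorem 1]{han}, keeping only local smoothness and locally bounded variance (Sec.~\ref{sec:conv}). The bound holds for all horizons on a single event of high probability.
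\item We find the critical coefficient of the original schedule under Gaussian growth, and the critical decay exponent under polynomial growth (Sec.~\ref{sec:crit}). Both can jump when $\lambda$ leaves zero, and both are constant for $0<\lambda<1$.
\item We bound the number of rounds, show that the noise term is optimal among zero-respecting methods, and give rates for smooth split networks, including training by local epochs (Sec.~\ref{sec:rounds}).
\end{itemize}

\section{Related Works}

\textbf{Decentralized and federated SGD.} On the client-side parameters, SplitGP is decentralized SGD on a complete graph with lazy averaging. The standard rates are due to Koloskova et al.\ \cite{kol}. Takezawa et al.\ \cite{tak} sharpened their dependence on the topology, and Armacki and Sayed \cite{arm} gave high-probability bounds. These works replace bounded gradients by a global heterogeneity condition. Huang et al.\ \cite{huang} treat FedAvg with lower-bounded local losses and a variance controlled by the loss. All of them assume global smoothness. Decentralized methods have also been analyzed under $(L_0,L_1)$-smoothness \cite{jiang,luo}, which fails in the example of Issue 1. Hong et al.\ \cite{hong} showed that common decentralized methods can diverge without Lipschitz gradients, and designed a different, multi-stage method that uses exact gradients.

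\textbf{Locally smooth optimization.} Zhang and Hong \cite{zhang} bound the complexity of deterministic methods with restricted steps by the smoothness constant on a ball of radius $O(\Delta/\epsilon)$. We borrow their principle of charging distance to loss decrease. Mu and Klabjan \cite{mu} prove that the smoothness constant of a depth-$J$ network grows with degree $2J-2$. They obtain the rate $O(T^{-1/J})$ for exact gradient descent with state-dependent steps. For centralized SGD, Patel et al.\ \cite{pzt} prove asymptotic results under local conditions, in which escape to infinity remains possible. Li et al.\ \cite{li} use stopping times, as we do, when the curvature is controlled by the gradient norm. Patel and Berahas \cite{pb} make gradient descent fail by fitting the loss to a prescribed trajectory, an idea related to our first counterexample.

\textbf{Distance-dependent noise.} Fazla et al.\ \cite{fazla} prove that the centralized complexity is $\Theta(\epsilon^{-6})$ for globally smooth losses whose gradient variance grows quadratically with distance. Wu \cite{wu} analyzes ordinary SGD on smooth losses with distance-dependent noise moments. Our Proposition~\ref{prop:lower} adapts the construction of \cite{fazla}, which builds on \cite{carmon,arj}. In our setting curvature, noise and heterogeneity grow together. We know of no earlier convergence theorem for an unmodified decentralized stochastic method in this generality, and of no earlier form of the thresholds in Theorem~\ref{thm:crit} for growing curvature.

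\section{The SplitGP Algorithm}

There are $K$ clients with weights $\alpha_k>0$ that sum to one, and $\alpha_{\min}=\min_k\alpha_k$. A model is $v=[\phi,h,\theta]$, where $\phi$ is the client-side component, $h$ is the auxiliary classifier and $\theta$ is the server-side component. The loss $F_k(v)$ of client $k$ is a convex combination of the losses at the two exits $[\phi,h]$ and $[\phi,\theta]$. The global loss is $F=\sum_k\alpha_kF_k$. The analysis in \cite{han} uses $\alpha_k=1/K$. Like that analysis, we treat the $F_k$ as general functions, until Sec.~\ref{sec:nets}.

\textbf{Model update and aggregation.} Let $P[\phi,h,\theta]=[\phi,h,0]$, and let a bar denote the $\alpha$-weighted average over clients. All clients start at $v^0$. In round $t$, client $k$ takes a step with learning rate $\eta_t>0$ along a stochastic gradient $g_k^t$ computed at $v_k^t$. The server-side components are then averaged. Each client combines its own $[\phi,h]$, with weight $\lambda\in[0,1)$, and their average, with weight $p=1-\lambda$. In terms of $e_k^t=v_k^t-\bar v^t$, this is
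\begin{equation}\label{eq:alg}
\bar v^{t+1}=\bar v^t-\eta_t\bar g^t,\qquad
e_k^{t+1}=\lambda\big(e_k^t-\eta_tP(g_k^t-\bar g^t)\big),\qquad e_k^0=0 .
\end{equation}

\textbf{Goal.} The learning rates are deterministic. As in \cite{han}, we measure the gradient of the global loss at the personalized models. Put
\[
\cG_t=\sum_k\alpha_k\|\nabla F(v_k^t)\|^2,\qquad \Gamma_T=\sum_{t<T}\eta_t .
\]

\section{Convergence Analysis}\label{sec:conv}

Let $B(r)$ be the closed ball of radius $r$ around $v^0$, and let $\cF_t$ be the history before round $t$.

\begin{assumption}\label{as:1}
$F(v^0)-\inf F\le\Delta$ for some $\Delta>0$. For a nondecreasing finite function $L$, every $\nabla F_k$ is $L(r)$-Lipschitz on $B(r)$ for all $r$.
\end{assumption}

\begin{assumption}\label{as:2}
For a nondecreasing finite function $\sigma\ge0$, the noise $\xi_k^t=g_k^t-\nabla F_k(v_k^t)$ satisfies $\E[\xi_k^t\mid\cF_t]=0$ and $\E[\|\xi_k^t\|^2\mid\cF_t]\le\sigma(\|v_k^t-v^0\|)^2$.
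\end{assumption}

These assumptions do not restrict growth. They hold for uniformly sampled mini-batches from any finite dataset whose sample losses are nonnegative and twice continuously differentiable.

Set $\omega=\sum_k\alpha_k^2$ if the noises of the clients are conditionally independent, and $\omega=1$ otherwise. In either case $\E[\|\bar\xi^t\|^2\mid\cF_t]\le\omega\sigma(r)^2$ when all $v_k^t$ lie in $B(r)$. We also define
\[
\zeta(r)^2=\max_{v\in B(r)}\sum_k\alpha_k\|P(\nabla F_k(v)-\nabla F(v))\|^2,\qquad
H(r)^2=\lambda^2\Big(\frac{4\zeta(r)^2}{p^2}+\frac{2\sigma(r)^2}{p}\Big).
\]
The map $(x_k)\mapsto(P(x_k-\bar x))$ does not increase the norm $(\sum_k\alpha_k\|x_k\|^2)^{1/2}$. Hence heterogeneity needs no separate assumption:
\begin{equation}\label{eq:zeta}
\zeta(r)\le\zeta(0)+rL(r).
\end{equation}

\subsection{Main Theorem and Discussions}

\begin{theorem}\label{thm:main}
\textbf{(Convergence without global bounds)} Let Assumptions \ref{as:1} and \ref{as:2} hold, and let $1\le T\le\infty$ and $0<\nu\le1$. Choose a nondecreasing sequence $r_t\ge\sqrt{\Delta\Gamma_{t+1}}$. Write $L_t,\sigma_t,\zeta_t,H_t$ for the values of $L,\sigma,\zeta,H$ at $R_t=(1+\nu)r_t$. Suppose that, for all indices below $T$,
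\begin{equation}\label{eq:steps}
\eta_tL_t\le\nu p/16,\qquad \eta_t\le(1+p/8)\,\eta_{t+1}.
\end{equation}
Define
\begin{equation}\label{eq:budget}
\cE=\sup_{t<T}\frac{\omega\eta_t\sigma_t^2}{\Delta}
+\sum_{t<T}\left[\frac{\omega\eta_t^2L_t\sigma_t^2+\eta_t^3L_t^2H_t^2}{\Delta}
+\frac{\eta_t^2}{r_t^2}\Big(\omega\sigma_t^2+\frac{pH_t^2}{\alpha_{\min}}\Big)\right].
\end{equation}
Then, with probability at least $1-512\,\cE/\nu^2$,
\begin{equation}\label{eq:main}
v_k^{t+1}\in B(R_t)\ \text{ for all $k$ and $t<T$},\qquad\text{and}\qquad
\sum_{t<T}\eta_t\cG_t\le(1+\nu)\Delta .
\end{equation}
\end{theorem}

The quantity $\cE$ is deterministic, and personalization enters it through $H$. For $T=\infty$, (\ref{eq:main}) gives
\[
\min_{t<n}\cG_t\le\frac1{\Gamma_n}\sum_{t<n}\eta_t\cG_t\le\frac{(1+\nu)\Delta}{\Gamma_n}\qquad\text{for all $n\ge1$ simultaneously.}
\]
In Sec.~\ref{sec:crit} we make $\cE$ small for the schedule of \cite{han} by enlarging the offset $a$. In Sec.~\ref{sec:rounds} we do so for arbitrary $L$ and $\sigma$ with a constant learning rate.

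If $L$, $\sigma$ and $\zeta$ are globally bounded, the proof needs no stopping. Taking expectations in (\ref{eq:descent}) and using (\ref{eq:cons}) below then gives the known estimate
\[
\sum_t\eta_t\E\cG_t=O\Big(\Delta+\omega L\sigma^2\sum_t\eta_t^2+L^2H^2\sum_t\eta_t^3\Big),
\]
which has the form of \cite[Theorem 1]{han}.

Without global bounds, such a statement in expectation is false. The reason is the one that makes Euler schemes diverge in \cite{hjk}. Take one client, $F(x)=x^2/2$, $x_0=0$, $g=x\pm(1+x+x^2)$ with fair signs, and $\eta_t=\hat\eta/(a+t)$ with $a\ge1$. If all signs are negative, then $x_{t+1}=x_t+\eta_t(1+x_t^2)\to\infty$. Moreover $\eta_tx_t$ is unbounded, since a bound $M$ would give $1/x_t-1/x_{t+1}\ge\eta_t/(1+M)$ for all $t\ge1$. So, with positive probability, $|x_t|\ge2$ and $\eta_t|x_t|\ge12$ at some finite time. From then on $|g|\ge x_t^2/4$ for either sign, and $|x_t|$ at least doubles in every round. Thus $\E\cG_t\to\infty$, and the failure probability in Theorem~\ref{thm:main} cannot be removed.

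\subsection{Convergence Proof}

Put $u=\nu/16$, $d_t=\nabla F(\bar v^t)$ and $E_t^2=\sum_k\alpha_k\|e_k^t\|^2$. Let $\tau$ be the first $t<T$ at which some $v_k^t$ lies outside $B(R_t)$, with $\tau=T$ if there is none. Then $\tau\ge1$, and $I_t=\mathbf 1\{t<\tau\}$ is $\cF_t$-measurable.

\textbf{Step 1: Bounding the distance traveled.} This step is deterministic.

\begin{lemma}\label{lem:path}
Let Assumption~\ref{as:1} hold and let $\eta_tL_t\le u$ for $t<T$. For $t<\tau$, write $\bar g^t=d_t+o_t+z_t$ and let $m_t\ge\max\{\|o_t\|,L_tE_t\}$. Then (\ref{eq:main}) holds provided that, for every $t<\tau$,
\begin{align}
\textstyle\sum_{j\le t}\eta_jm_j^2&\le u^2\Delta,\tag{C1}\\
\textstyle\frac32\sum_{j\le t}\eta_j^2L_j\|z_j\|^2&\le u\Delta,\tag{C2}\\
\textstyle-\sum_{j\le t}\eta_j\langle d_j,z_j\rangle&\le\textstyle u\Delta+u\sum_{j\le t}\eta_j\|d_j\|^2,\tag{C3}\\
\textstyle\|\sum_{j\le t}\eta_jz_j\|&\le ur_t,\tag{C4}\\
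\textstyle\max_k\|e_k^{t+1}\|&\le ur_t.\tag{C5}
\end{align}
\end{lemma}

\begin{proof}
Let $j<\tau$ and $0\le\eta\le\eta_j$, and suppose $\bar v^j-\eta\bar g^j\in B(R_j)$. By convexity $\bar v^j\in B(R_j)$ as well, so smoothness on this ball gives
\begin{align}
F(\bar v^j-\eta\bar g^j)-F(\bar v^j)
&\le-\eta\langle d_j,d_j+o_j+z_j\rangle+\tfrac32\eta^2L_j\big(\|d_j\|^2+\|o_j\|^2+\|z_j\|^2\big)\nonumber\\
&\le-(1-2u)\eta\|d_j\|^2+\frac{\eta m_j^2}{u}-\eta\langle d_j,z_j\rangle+\tfrac32\eta^2L_j\|z_j\|^2.\label{eq:descent}
\end{align}
The second line uses $-\langle d_j,o_j\rangle\le\frac u2\|d_j\|^2+\frac1{2u}\|o_j\|^2$, $\eta L_j\le u$ and $\frac1{2u}+\frac{3u}2\le\frac1u$.

We prove by induction on $t<\tau$ that
\begin{equation}\label{eq:ind}
\bar v^{t+1}\in B((1+6u)r_t),\qquad \sum_{j\le t}\eta_j\|d_j\|^2\le(1+8u)\Delta.
\end{equation}
We do not yet know that step $t$ ends in $B(R_t)$, so we take it gradually. For $\vartheta\in[0,1]$, let $\tilde\eta_j=\eta_j$ for $j<t$ and $\tilde\eta_t=\vartheta\eta_t$. Put
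\[
w(\vartheta)=v^0-\sum_{j\le t}\tilde\eta_j\bar g^j,\qquad Q=\sum_{j\le t}\tilde\eta_j\|d_j\|^2 .
\]
Conditions (C1)--(C4) remain true with $\tilde\eta_j$ in place of $\eta_j$. For (C1) and (C2) this follows from monotonicity. For (C3) and (C4), take a convex combination of the conditions at $t-1$ and $t$, where the sums at $t-1$ are empty if $t=0$.

Suppose $w(\vartheta)\in B(R_t)$. By the induction hypothesis, (\ref{eq:descent}) applies to every $j\le t$ with $\eta=\tilde\eta_j$. Summing and using (C1)--(C3) gives $-\Delta\le-(1-3u)Q+3u\Delta$. Since $u\le1/16$, we get $Q\le(1+8u)\Delta$. The Cauchy--Schwarz inequality, (C1) and (C4) now give
\[
\|w(\vartheta)-v^0\|\le\sqrt{\Gamma_{t+1}Q}+u\sqrt{\Gamma_{t+1}\Delta}+ur_t\le(1+6u)r_t<R_t.
\]
The continuous path $w$ starts in $B(R_t)$ and therefore never reaches its boundary. Taking $\vartheta=1$ proves (\ref{eq:ind}).

By (C5), all $v_k^{t+1}$ lie in $B((1+7u)r_t)\subset B(R_t)$. If $\tau<T$, the case $t=\tau-1$ contradicts the definition of $\tau$. Hence $\tau=T$. Finally, $\sqrt{\cG_t}\le\|d_t\|+L_tE_t$, so Minkowski's inequality gives $\sum_{t<T}\eta_t\cG_t\le(1+5u)^2\Delta\le(1+\nu)\Delta$.
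\end{proof}

We apply the lemma with $z_t=\bar\xi^t$, $o_t=\sum_k\alpha_k(\nabla F_k(v_k^t)-\nabla F_k(\bar v^t))$ and $m_t=L_tE_t$. We may assume $\cE<\infty$.

Two maximal inequalities are needed. First, let $Z_t\ge0$ be adapted, with $Z_0=0$ and $\E[Z_{t+1}\mid\cF_t]\le Z_t+c_t$ for constants $c_t\ge0$. Ville's inequality for the nonnegative supermartingale $Z_t+\sum_{j\ge t}c_j$ gives
\begin{equation}\label{eq:ville}
\Prob\big(\sup_tZ_t>x\big)\le\frac1x\sum_tc_t .
\end{equation}
Second, for real martingale differences $X_j$ with finite conditional variances $V_j$, and for $x,y>0$, the Dubins--Savage inequality \cite{ds} states that
\begin{equation}\label{eq:ds}
\Prob\Big(\exists t:\ \sum_{j\le t}X_j\ge x+y\sum_{j\le t}V_j\Big)\le\frac1{1+xy}.
\end{equation}

\textbf{Step 2: Bounding the disagreement.} Let $\mu=1-p/2$, so that $\lambda(1+\eta_tL_t)\le\mu$ by (\ref{eq:steps}). In (\ref{eq:alg}), split $g_k^t$ into $\nabla F_k(\bar v^t)$, $\nabla F_k(v_k^t)-\nabla F_k(\bar v^t)$ and $\xi_k^t$. On $\{t<\tau\}$ we obtain
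\[
\E[E_{t+1}^2\mid\cF_t]\le(\mu E_t+\lambda\eta_t\zeta_t)^2+\lambda^2\eta_t^2\sigma_t^2\le\mu E_t^2+\tfrac p2\eta_t^2H_t^2,
\]
where we used $(\mu x+y)^2\le\mu x^2+y^2/(1-\mu)$. Define $Y_0=0$ and $Y_{t+1}=I_tE_{t+1}^2$. Then $I_tE_t^2\le Y_t$, and for $t<T$,
\begin{equation}\label{eq:cons}
\E[Y_{t+1}\mid\cF_t]\le\mu Y_t+\tfrac p2\eta_t^2H_t^2,\qquad \E Y_t\le2\eta_t^2H_t^2 .
\end{equation}
The second inequality follows from the first by induction, because $H_t$ is nondecreasing and $(2\mu+p/2)(1+p/8)^2=2(1-p/4)(1+p/8)^2\le2$.

We apply Markov's inequality for (C1). For (C5), we use $\max_k\|e_k^{t+1}\|^2\le E_{t+1}^2/\alpha_{\min}$ and apply (\ref{eq:ville}) to $Z_{t+1}=Y_{t+1}/r_t^2$, recalling that $r_t$ is nondecreasing. This gives
\[
\Prob(\text{C1 fails})\le\frac2{u^2\Delta}\sum_{t<T}\eta_t^3L_t^2H_t^2,\qquad
\Prob(\text{C5 fails})\le\frac p{2u^2\alpha_{\min}}\sum_{t<T}\frac{\eta_t^2H_t^2}{r_t^2}.
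\]

\textbf{Step 3: Bounding the noise.} We have $I_t\E[\|z_t\|^2\mid\cF_t]\le\omega\sigma_t^2$. Markov's inequality, and (\ref{eq:ville}) with $Z_{t+1}=\|\sum_{j\le t}I_j\eta_jz_j\|^2/r_t^2$, give
\[
\Prob(\text{C2 fails})\le\frac{3\omega}{2u\Delta}\sum_{t<T}\eta_t^2L_t\sigma_t^2,\qquad
\Prob(\text{C4 fails})\le\frac\omega{u^2}\sum_{t<T}\frac{\eta_t^2\sigma_t^2}{r_t^2}.
\]
Let $\varsigma=\sup_{t<T}\omega\eta_t\sigma_t^2$. If $\varsigma=0$, then (C3) holds almost surely. Otherwise, $X_j=-I_j\eta_j\langle d_j,z_j\rangle$ has conditional variance at most $\varsigma I_j\eta_j\|d_j\|^2$. Taking $x=u\Delta$ and $y=u/\varsigma$ in (\ref{eq:ds}) gives $\Prob(\text{C3 fails})\le\varsigma/(u^2\Delta)$.

\textbf{Step 4: Union bound.} The five failure probabilities sum to at most $2\cE/u^2=512\,\cE/\nu^2$. Theorem~\ref{thm:main} now follows from Lemma~\ref{lem:path}. \hfill$\square$

\section{Critical Learning Rates and Personalization}\label{sec:crit}

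\subsection{Notation and Growth Classes}

Fix $K\ge2$, the weights, $\lambda\in[0,1)$, $A,\Delta>0$ and $b,c\ge0$. An instance consists of losses and stochastic gradients, in any dimension. We consider the instances that satisfy $\zeta(0)\le A$ and Assumptions \ref{as:1} and \ref{as:2} with one of the following pairs of functions:
\begin{align*}
\text{Gaussian class:}&\quad L(r)=Ae^{br^2},\quad\sigma(r)=Ae^{cr^2};\\
\text{polynomial class:}&\quad L(r)=A(1+r)^b,\quad\sigma(r)=A(1+r)^c.
\end{align*}
The learning rates are $\eta_t=\hat\eta(a+t)^{-s}$, with $\hat\eta>0$, $a\ge1$ and $0<s\le1$. The schedule of \cite{han} has $s=1$.

We call $(\hat\eta,s)$ \emph{safe} for a class if, for all $\nu,\delta\in(0,1)$, there is an $a_0$ such that every $a\ge a_0$ and every instance in the class give
\[
\Prob\Big(\sum_{t=0}^\infty\eta_t\cG_t\le(1+\nu)\Delta\Big)\ge1-\delta .
\]
We call it \emph{unsafe} if, for every $a\ge1$ and $\delta\in(0,1)$, some instance in the class gives
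\[
\Prob\Big(\inf_{t,k}\|\nabla F(v_k^t)\|>0\Big)\ge1-\delta .
\]
Thus an unsafe pair cannot be repaired by enlarging the offset.

\subsection{Exact Thresholds}

\begin{theorem}\label{thm:crit}
\textbf{(Critical learning rates)} Let
\[
\beta=\begin{cases}b+2c,&\lambda=0,\\ \max\{b+2c,\,2b\},&0<\lambda<1,\end{cases}
\qquad\qquad s^*=\frac{2+\beta}{4+\beta}.
\]
\begin{itemize}
\item[(a)] For the Gaussian class, $(\hat\eta,1)$ is safe if $\hat\eta\beta\Delta<1$ and unsafe if $\hat\eta\beta\Delta>1$.
\item[(b)] For the polynomial class with $b+2c\ge2$ and for every $\hat\eta$, the pair $(\hat\eta,s)$ is safe if $s>s^*$ and unsafe if $s<s^*$.
\end{itemize}
\end{theorem}

The assumptions of \cite{han} fall within the case $b=c=0$. By (a), the same schedule tolerates growth $e^{O(r^2)}$, and this order is the limit. Indeed, suppose $L(0),\sigma(0)>0$ and $r^{-2}\ln L(r)\to\infty$. The instances allowed by $L$ and $\sigma$ then include a Gaussian class for every $b$, so every $\hat\eta$ is unsafe.

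The theorem also answers Issue 2. Personalization leaves the thresholds unchanged if and only if $b\le2c$. With bounded noise ($c=0$) and $b>0$, the critical coefficient drops from $1/(b\Delta)$ to $1/(2b\Delta)$ as soon as $\lambda>0$.

\subsection{Threshold Proof}

Write $n_t=a+t$.

\textbf{Step 1: Safe learning rates.} In this step, $C$ denotes constants independent of $a$, $t$ and the instance. Let $\Lambda_t=e^{\beta R_t^2}$ in (a) and $\Lambda_t=(1+R_t)^\beta$ in (b). Our radii $r_t$ will be bounded below by a positive constant independent of $a$. Then $L_t$, $\sigma_t^2$ and $L_t\sigma_t^2$ are at most $C\Lambda_t$. If $\lambda=0$, then $H_t=0$. If $\lambda>0$, then $L_t^2\le C\Lambda_t$, and (\ref{eq:zeta}) gives $H_t^2\le Cr_t^2\Lambda_t$. In both cases, with $T=\infty$,
\begin{equation}\label{eq:safe}
\cE+\sup_t\eta_tL_t\le C\Big(\sup_t\eta_t\Lambda_t+\sum_t\eta_t^2\Lambda_t+\sum_t\eta_t^3r_t^2\Lambda_t^2\Big).
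\end{equation}
The second condition in (\ref{eq:steps}) holds for $a\ge8/p$. By Theorem~\ref{thm:main}, it suffices to show that (\ref{eq:safe}) tends to zero as $a\to\infty$.

For (a), decrease $\nu$ if necessary so that $\kappa=(1+\nu)^2\hat\eta\beta\Delta<1$. Take $r_t^2=\hat\eta\Delta(1+\ln(n_t/a))$, which is at least $\Delta\Gamma_{t+1}$. Then $\Lambda_t\le C(n_t/a)^\kappa$. For $x>1$ we have $\sum_t(n_t/a)^{-x}\le1+a/(x-1)$. Since $2-\kappa>1$ and $3-2\kappa>1$, the three terms in (\ref{eq:safe}) are $O(a^{-1})$, $O(a^{-1})$ and $O(a^{-2})$.

For (b) with $s<1$, take $r_t^2=\hat\eta\Delta n_t^{1-s}/(1-s)\ge\Delta\Gamma_{t+1}$. The inequality $s>s^*$ says that $\kappa=2s-1-(1-s)\beta/2$ is positive. We have
\[
\eta_t\Lambda_t\le Cn_t^{-\kappa},\qquad \eta_t^2\Lambda_t\le Cn_t^{-1-\kappa},\qquad \eta_t^3r_t^2\Lambda_t^2\le Cn_t^{-1-2\kappa},
\]
so (\ref{eq:safe}) is $O(a^{-\kappa})$. The case $s=1$ follows from (a), since a polynomial class is contained in Gaussian classes with arbitrarily small exponents and larger $A$.

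In the next two steps, $a$ is fixed and $\epsilon>0$ tends to zero. Constants may depend on $a$ but not on $\epsilon$ or $t$. The model is $v=(y,x)\in\mathbb R^2$, where $y$ is client-side, $x$ is server-side and $v^0=0$. For a $\nu\in(0,1)$ chosen below, put $R=(1-\nu)\Delta/\epsilon$. We use that $\Gamma_t\ge\hat\eta\ln(n_t/a)$ if $s=1$, and that $\Gamma_t\ge n_t^{1-s}/C$ for $t\ge1$ if $s<1$.

\textbf{Step 2: Failure caused by noise.} Suppose $\beta=b+2c$ and the condition for being unsafe holds. In (a), choose $\nu$ with $(1-\nu)^4\hat\eta\beta\Delta\ge1$. In (b), take $\nu=1/2$. We claim that, for small $\epsilon$,
\begin{equation}\label{eq:enough}
\alpha_1^2\eta_tL(x)\sigma(x)^2\ge4\epsilon^2\qquad\text{whenever}\quad\epsilon^2\Gamma_t\ge(1-\nu)^2\Delta\ \text{ and }\ x\ge(1-\nu)\epsilon\Gamma_t.
\end{equation}
In (a), we have $\beta x^2\ge(1-\nu)^4\beta\Delta\Gamma_t\ge\ln(n_t/a)$, so the left side is at least $\alpha_1^2A^3\hat\eta/a$. In (b), we have $\eta_t\ge\Gamma_t^{-s/(1-s)}/C$. Since $\beta\ge2$, we also have $x^\beta/\epsilon^2\ge\Gamma_t^{1+\beta/2}/C$. The claim follows because $s/(1-s)<1+\beta/2$ and $\Gamma_t\ge\Delta/(4\epsilon^2)$.

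Define a grid by $\ell_0=R$ and $\ell_{j+1}=\ell_j+4\epsilon/L(\ell_j)$. It is unbounded because $L$ is locally bounded. Let $f(0)=0$ and $f'=-\epsilon$ on $(-\infty,R]$. On each cell $[\ell_j,\ell_{j+1}]$, let $f'$ rise linearly from $-\epsilon$ to $\epsilon$ at the midpoint and fall linearly back to $-\epsilon$. The slopes of $f'$ on this cell are $\pm L(\ell_j)$, and $f(\ell_{j+1})=f(\ell_j)$. Hence $f\ge-(1-\nu)\Delta-4\epsilon^2/A$, and
\[
f'=-\epsilon\quad\text{on}\quad S=(-\infty,R]\cup\{\ell_j:j\ge0\}.
\]
Give every client the loss $f(x)+\frac m2(y-1)^2$, where $m=\min\{A,\nu\Delta,1/(2\eta_0)\}$. For small $\epsilon$, Assumption~\ref{as:1} holds, and $\zeta=0$.

The noise will keep $x$ in $S$. Define a chain with $x_0=0$ as follows. If $x_t+\epsilon\eta_t\le R$, this point is $x_{t+1}$. Otherwise it lies in some $[\ell_j,\ell_{j+1})$, and $x_{t+1}$ is its unbiased random rounding to $\{\ell_j,\ell_{j+1}\}$. Since $x_t\in S$, we have $0\le x_t\le\ell_j$. The rounding error $\rho_t=x_{t+1}-x_t-\epsilon\eta_t$ therefore has conditional variance at most
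\begin{equation}\label{eq:round}
\epsilon\eta_t(\ell_{j+1}-\ell_j)\le4\epsilon^2\eta_t/L(x_t).
\end{equation}
No rounding occurs before the first $t_0$ with $\epsilon\Gamma_{t_0+1}>R$. For small $\epsilon$, we have $\epsilon^2\Gamma_{t_0}\ge(1-\nu)\Delta-\epsilon^2\eta_0\ge(1-\nu)^2\Delta$. Applying (\ref{eq:ville}) to $Z_t=(x_t-\epsilon\Gamma_t)^2/\Gamma_t^2$, with $Z_0=0$, gives
\begin{equation}\label{eq:stay}
\Prob\big(\exists t:\ x_t<(1-\nu)\epsilon\Gamma_t\big)\le\frac4{A\nu^2}\sum_{t\ge t_0}\frac{\eta_t}{\Gamma_{t+1}^2}\le\frac4{A\nu^2\Gamma_{t_0}}\le\delta
\end{equation}
for small $\epsilon$.

It remains to realize this chain by SplitGP. All $y$-derivatives are returned exactly, so all clients hold $y_t=1-\prod_{j<t}(1-m\eta_j)$. This sequence is strictly increasing and identifies the round. At a point $(y_t,x)$ with $0\le x\in S$, client 1 draws the rounding error $\rho_t$ from state $x$. It adds $-\rho_t/(\alpha_1\eta_t)$ to its $x$-derivative, provided that this noise has variance at most $\sigma(x)^2$. All other gradients are exact. The law of the noise depends only on the query point, and Assumption~\ref{as:2} holds by construction.

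By (\ref{eq:enough}) and (\ref{eq:round}), the variance proviso holds in every round outside the event in (\ref{eq:stay}). With probability at least $1-\delta$, the server-side model thus stays in $S$ forever, and $\|\nabla F(v_k^t)\|\ge\epsilon$ for all $t$ and $k$.

\textbf{Step 3: Failure caused by personalization.} The remaining case is $\lambda>0$ and $\beta=2b>b+2c$. Here all gradients will be exact. In (a), choose $b'<b$ and $\nu$ with $2b'(1-\nu)\hat\eta\Delta>1$. In (b), note that $b>1$, and take $\nu=1/2$. Define
\[
\text{(a)}\quad q(x)=e^{b'x^2},\quad W(x)=e^{2b'x^2};\qquad\qquad
\text{(b)}\quad q(x)=(1+x^2)^{(b+1)/2},\quad W(x)=|x|^{2b}.
\]
In both cases $q$ and $q'$ are nonnegative and nondecreasing on $[0,\infty)$, and $q\ge\sqrt W$.

Let $f(0)=0$, $f'(x)=-\epsilon$ for $x\le R$, and $f'(x)=-\epsilon e^{R-x}$ for $x>R$. Choose nonzero numbers $w_k$ with $\sum_k\alpha_kw_k=0$. With $m=\min\{A/3,1/\eta_0\}$, set
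\[
F_k(y,x)=f(x)+\tfrac m2y^2+w_k\,y\,q(x).
\]
Then $F=f(x)+my^2/2$ has gap $(1-\nu)\Delta+\epsilon$. On $B(r)$, the Hessian of $yq(x)$ has norm at most $\max_{|x|\le r}(r|q''(x)|+|q'(x)|)\le CL(r)$. This uses $b'<b$ in (a) and $b>1$ in (b). Also $\zeta(0)\le\max_k|w_k|$. We fix the $w_k$ small, independently of $\epsilon$, so that the instance belongs to the class for all small $\epsilon$.

Let $V=\sum_k\alpha_kw_k^2$. By induction, client $k$ holds $(-w_ky_t,x_t)$, where $x_0=y_0=0$ and
\[
y_{t+1}=\lambda\big((1-m\eta_t)y_t+\eta_tq(x_t)\big),\qquad
x_{t+1}=x_t+\eta_t|f'(x_t)|+\eta_tVy_tq'(x_t).
\]
Hence $y_t\ge0$, $x_t$ is increasing, and $x_t\ge\min\{R,\epsilon\Gamma_t\}$. Since $\eta_{t+1}\ge\eta_t/2$, we also get
\begin{equation}\label{eq:feedback}
y_{t+1}\ge\lambda\eta_tq(x_t),\qquad x_{t+2}\ge x_t+\tfrac12\lambda V\eta_t^2\,q(x_t)q'(x_t).
\end{equation}
Write $W_t=W(x_t)$ and suppose $x_t\ge1$. In (a), $qq'\ge2b'W$ at $x_t$, and $W_{t+2}/W_t\ge1+4b'(x_{t+2}-x_t)$. In (b), $qq'\ge xW$ at $x_t$, and $W_{t+2}/W_t\ge x_{t+2}/x_t$. In both cases there is a constant $C_0>0$, independent of $\epsilon$, with
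\[
W_{t+2}\ge W_t(1+C_0\eta_t^2W_t).
\]
Suppose now that
\begin{equation}\label{eq:ignite}
x_t\ge1\qquad\text{and}\qquad C_0n_t\eta_t^2W_t\ge26 .
\end{equation}
Then $W_{t+2}\ge(1+26/n_t)W_t\ge(n_{t+2}/n_t)^3W_t$, since $n_t\ge1$. Over these two rounds, $n_t\eta_t^2=\hat\eta^2n_t^{1-2s}$ decreases by at most the factor $n_{t+2}/n_t$. So (\ref{eq:ignite}) also holds at $t+2$. By induction and the monotonicity of $W_t$, we obtain $\liminf_tW_t/n_t^3>0$. Now (\ref{eq:feedback}) gives $y_t\to\infty$, and
\[
\|\nabla F(v_k^t)\|\ge m|w_k|y_t\longrightarrow\infty\qquad\text{for every }k .
\]
Since $f'$ never vanishes, $\inf_{t,k}\|\nabla F(v_k^t)\|>0$.

Finally, we verify (\ref{eq:ignite}) for small $\epsilon$ at the first $t$ with $\epsilon\Gamma_t\ge R$. At that time $x_t\ge R$ and $\Gamma_t\le R^2/((1-\nu)\Delta)+\eta_0$. Both $R$ and $n_t$ tend to infinity as $\epsilon\to0$. In (a),
\[
n_t\eta_t^2W_t\ge\frac1C\exp\Big(\Big(2b'-\frac1{(1-\nu)\hat\eta\Delta}\Big)R^2\Big)\longrightarrow\infty .
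\]
In (b), $R^2\ge n_t^{1-s}/C$, so $n_t\eta_t^2W_t\ge n_t^{1-2s+b(1-s)}/C$. This tends to infinity because $s<s^*=(1+b)/(2+b)$. Theorem~\ref{thm:crit} follows. \hfill$\square$

\section{Round Complexity and Split Networks}\label{sec:rounds}

\subsection{Number of Rounds}

For a prescribed accuracy, a constant learning rate handles arbitrary growth.

\begin{proposition}\label{prop:upper}
Let Assumptions \ref{as:1} and \ref{as:2} hold, let $\epsilon>0$ and $\nu,\delta\in(0,1)$, and evaluate $L,\sigma,H$ at $(1+\nu)\Delta/\epsilon$. There is an absolute constant $C$ such that, if
\begin{equation}\label{eq:rounds}
T\ge\frac C{\nu^2\delta}\left(\frac{\omega\Delta L\sigma^2}{\epsilon^4}+\frac{\Delta LH}{\epsilon^3}
+\frac{\Delta L/p+\omega\sigma^2+pH^2/\alpha_{\min}}{\epsilon^2}\right),
\end{equation}
then $\eta_t\equiv(1+\nu/2)\Delta/(\epsilon^2T)$ gives $\frac1T\sum_{t<T}\cG_t\le\epsilon^2$ with probability at least $1-\delta$.
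\end{proposition}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\nu/2$ in place of $\nu$ and $r_t\equiv\sqrt{\Delta\Gamma_T}$. Then $R_t=(1+\nu/2)^{3/2}\Delta/\epsilon\le(1+\nu)\Delta/\epsilon$. Since $\Gamma_T\le2\Delta/\epsilon^2$,
\[
\cE\le\frac{4\omega\Delta L\sigma^2}{T\epsilon^4}+\frac{8\Delta^2L^2H^2}{T^2\epsilon^6}+\frac{4\omega\sigma^2+2pH^2/\alpha_{\min}}{T\epsilon^2}.
\]
For large $C$, (\ref{eq:rounds}) implies both (\ref{eq:steps}) and $2048\,\cE/\nu^2\le\delta$.
\end{proof}

For the polynomial class, this gives $O(\epsilon^{-4-\beta})$ rounds. With equal weights and independent clients, $\omega=1/K$, so the first term has linear speedup.

The next result shows that the first term and the radius $\Delta/\epsilon$ cannot be improved. Take $v^0=0$. A method is \emph{zero-respecting} if each point it queries or outputs is supported on coordinates where some earlier stochastic gradient was nonzero \cite{carmon,arj}. SplitGP is such a method, for all learning rates and all $\lambda$.

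\begin{proposition}\label{prop:lower}
Let $0<\nu<1$. Evaluate nondecreasing functions $L$ and $\sigma$ at $R=(1-\nu)\Delta/\epsilon$, and suppose $\epsilon^2\le10^{-5}\nu\Delta L$. There is an instance with identical losses and independent noises that satisfies Assumptions \ref{as:1} and \ref{as:2} and has the following property. For any zero-respecting method with $K$ parallel queries per round, with probability at least $1/2$, all points formed within
\[
\frac\nu C\Big(\frac{\Delta L\sigma^2}{K\epsilon^4}+\frac{\Delta L}{\epsilon^2}\Big)
\]
rounds have $\|\nabla F\|>\epsilon$. Here $C$ is an absolute constant.
\end{proposition}

\begin{proof}
As in \cite{fazla}, we place a hard function behind a long ramp. We use the function $\Phi_N$ on $\mathbb R^N$ from \cite{carmon}, which has the following properties \cite[Lemma 2]{arj}. Its gradient is $152$-Lipschitz and has entries of size at most $23$. If $y_N=0$, then $\|\nabla\Phi_N(y)\|>1$. If $y_i=0$ for all $i>j$, then $\partial_i\Phi_N(y)=0$ for all $i>j+1$. Moreover $|\Phi_N|\le12N$, since its defining formula is a sum of $N$ terms of size at most $e\sqrt{2\pi e}$.

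Put $\vartheta=\epsilon^2/(\nu\Delta L)$, $N=\lfloor1/(15000\vartheta)\rfloor\ge6$, $\ell=304\epsilon/L$ and $U(y)=\epsilon\ell(\Phi_N(y/\ell)-12N)$. Then $U$ is $(L/2)$-smooth and $-\nu\Delta/2\le U\le0$. Consequently $\|\nabla U\|^2\le\nu\Delta L/2$.

Let $w=\nu\Delta/(8\epsilon)$. Let $\chi$ be a nondecreasing $C^1$ quadratic spline that equals $0$ for $x\le R$ and $1$ for $x\ge R+w$, with $|\chi'|\le2/w$ and $|\chi''|\le4/w^2$. Let $f(0)=0$. Let $f'$ equal $-(1+\nu/4)\epsilon$ up to $R+w$, rise linearly to $0$ at $R+2w$, and vanish afterwards. Then $f\ge-(1+\nu/4)\epsilon(R+3w/2)\ge-(1-\nu/2)\Delta$. Every client has the loss
\[
F(y,x)=f(x)+\chi(x)U(y).
\]
Its gap is at most $\Delta$. It is affine on $B(R)$, and its gradient is globally Lipschitz with constant $(\frac12+138\vartheta+12\sqrt\vartheta)L\le L$. Thus Assumption~\ref{as:1} holds. If $x\le R+w$, then $\partial_xF<-\epsilon$. If $x\ge R+w$ and $y_N=0$, then $\|\nabla_yF\|>\epsilon$.

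Let $j$ be the last nonzero index of the queried $y$, with $j=0$ if $y=0$. If $j<N$, the oracle multiplies $\partial_{y_{j+1}}F$ by $Z/\pi_0$, where $Z$ is an independent Bernoulli variable with mean $\pi_0=(1+\sigma^2/(23\epsilon)^2)^{-1}$. The other entries are exact. The variance is zero on $B(R)$ and at most $\sigma^2$ elsewhere, so Assumption~\ref{as:2} holds.

In each round, the largest revealed index of $y$ grows by at most one, and it does so with conditional probability at most $\min\{1,K\pi_0\}$. By Markov's inequality, with probability at least $1/2$, index $N$ is unrevealed during the first $\frac N2\max\{1,1/(K\pi_0)\}$ rounds. This number is at least the stated bound for a suitable $C$.
\end{proof}

\subsection{Smooth Split Networks}\label{sec:nets}

Consider a feedforward network with at most $J\ge2$ dense or convolutional layers between the input and each exit. Let the activations be $C^2$ with bounded first and second derivatives, as are tanh, softplus, GELU and SiLU. Both exits use the cross-entropy loss, the datasets are finite, and mini-batches are sampled uniformly. The widths, the data and the initialization are arbitrary.

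The experiments of \cite{han} run one local epoch per round, which their theorem does not cover. In this \emph{epoch variant}, client $k$ partitions its data into $N_k$ mini-batches of equal size. Before aggregation, it takes one step of size $\eta_t/N_k$ on each of them, updating its own copy of all components.

\begin{proposition}\label{prop:nets}
For such a network, the following hold for every $\lambda\in[0,1)$ and $0<\epsilon\le1$.
\begin{itemize}
\item[(i)] The instance lies in a polynomial class for which every $(\hat\eta,s)$ with $1-\frac1{2J}<s\le1$ is safe. This includes the schedule of \cite{han} with any coefficient.
\item[(ii)] With a constant learning rate, $O(\omega\epsilon^{-4J}+\epsilon^{-3J}+\epsilon^{-2J}/\alpha_{\min})$ rounds give $\frac1T\sum_{t<T}\cG_t\le\epsilon^2$ with probability at least $1-\delta$.
\item[(iii)] In the epoch variant, $O(\epsilon^{-3J})$ rounds give the same bound with certainty, for all partitions and orderings of the data.
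\end{itemize}
The constants depend on the network, the size of the inputs, $v^0$, $\Delta$, $\lambda$ and, in (ii), $\delta$.
\end{proposition}

\begin{proof}
Let $\varrho=1+r$. We first show that every sample loss has gradient $O(\varrho^{J-1})$ and Hessian $O(\varrho^{2J-2})$ on $B(r)$. The degree $2J-2$ is known from \cite{mu}, and we include the short argument for our loss. Let $z_j$ be the output of layer $j$ before activation, and let $D$ denote differentiation in $v$. The first layer is linear in $v$. For $j\ge2$, the chain rule gives
\begin{gather*}
\|z_j\|\le C\varrho(1+\|z_{j-1}\|),\qquad \|Dz_j\|\le C(1+\|z_{j-1}\|+\varrho\|Dz_{j-1}\|),\\
\|D^2z_j\|\le C\big(\|Dz_{j-1}\|+\varrho\|Dz_{j-1}\|^2+\varrho\|D^2z_{j-1}\|\big).
\end{gather*}
By induction, these norms are $O(\varrho^j)$, $O(\varrho^{j-1})$ and $O(\varrho^{2j-2})$. The claim follows because the cross-entropy has bounded gradient and Hessian in the logits.

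Hence we may take $L(r)=O(\varrho^{2J-2})$ and $\sigma(r),\zeta(r)=O(\varrho^{J-1})$, so $\beta=4J-4$. Theorem~\ref{thm:crit}(b) gives (i), and Proposition~\ref{prop:upper} gives (ii).

For (iii), we use Lemma~\ref{lem:path} with $\nu=1$, $\eta_t\equiv\eta=2\Delta/(\epsilon^2T)$ and $r_t\equiv r=\sqrt2\Delta/\epsilon$. Let $G=O(\epsilon^{1-J})$ and $L=O(\epsilon^{2-2J})$ bound the sample gradients and Hessians on $B(2r+1)$. If $\eta G\le1$, an epoch that starts in $B(2r)$ stays within distance $\eta G$ of its start. Equation (\ref{eq:alg}) holds with $g_k^t$ equal to the average of the mini-batch gradients used in the epoch. Each sample is used once, so for $t<\tau$,
\[
\|g_k^t\|\le G,\qquad\|g_k^t-\nabla F_k(v_k^t)\|\le\eta LG,\qquad\max_k\|e_k^{t+1}\|\le2\lambda\eta G/p .
\]
In the lemma we may therefore take the noise term to be zero and $m_t=2\eta LG/p$. Then (C2)--(C4) are trivial, and (C1) holds if $m_t\le u\epsilon/\sqrt2$. This inequality, (C5), $\eta L\le u$ and $\eta G\le1$ all hold when $\eta\le p\,\epsilon^{3J-2}/C$ for a large $C$. Thus $T=O(\epsilon^{-3J})$ suffices, and (\ref{eq:main}) gives $\frac1T\sum_{t<T}\cG_t\le2\Delta/(\eta T)=\epsilon^2$.
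\end{proof}

By Proposition~\ref{prop:lower}, the exponent $4J$ in (ii) is optimal for zero-respecting methods over the polynomial class with $b=2c=2J-2$. We do not claim that it is optimal for networks themselves.

\section{Conclusion}

We proved that SplitGP converges without global bounds on curvature, gradients, variance or heterogeneity, which extends its guarantee to smooth split networks. We also found the critical learning rates for Gaussian and polynomial growth, and the exact amount by which personalization moves them. The analysis does not cover ReLU activations or max-pooling, and it leaves open the cases of equality in Theorem~\ref{thm:crit}. The counterexample for personalization has a global loss that is bounded below, as \cite{han} requires, but its individual losses are not. The threshold for nonnegative client losses remains to be determined.

\end{document}
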